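# Partial Coherence Networks in Factor Models without Column Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a factor model whose idiosyncratic part is a sparse vector autoregression (VAR), forecasting needs only the rows of the slope matrices to be sparse. Existing theory for the partial coherence network also needs sparse columns, which excludes a series with a small effect on very many others. We determine the price of dropping this condition. For $N\ge T$ Gaussian series of length $T$ with effective row sparsity $s$, a polynomial-time procedure estimates all partial coherences at all frequencies with error $s\sqrt N/T$, up to logarithms. With two or more lags this rate is minimax when $s^4\log T\le T$ and $N\ge s^2T$. The network can then be learned up to $N\approx T^2/s^2$ and no further. With one lag and no factors the boundary is $T^2$. The usual plug-in estimator is already inconsistent at $N=T$. When factors are present, the network of the observed series is estimable even though the network of the idiosyncratic component is not.

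## 1. Introduction

Large panels of time series are often described by a few common factors and a sparse VAR for what remains. Such a model is used for forecasting, and also for drawing networks. In the graphical approach of Dahlhaus (2000), two series are joined when their partial coherence is large at some frequency.

Krampe and Margaritella (2021), henceforth KM, treat both uses under different conditions. Their forecasts require that each series has few predictors (row sparsity). Their network estimator also requires that each series predicts few others (column sparsity), a condition they regard as apparently unavoidable for dependence structures. It is a real restriction. An oil price or a policy rate may enter most equations of the system, each time with a coefficient too small to detect. We call such a series a *hub*. Its small coefficients hardly affect a one-step forecast, but together they change its partial coherences by a fixed amount.

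We ask whether the network can be estimated with unrestricted columns, and how many observations this takes. There are three findings.

1. It can be estimated with error $s\sqrt N/T$, up to logarithms, for any fixed number of factors and lags (Theorem 1).
2. Both $\sqrt N$ and its *product* with $s$ are necessary (Theorem 3). The product is caused by the second lag: it is absent from a VAR(1) without factors (Theorem 2).
3. It matters that KM define the network for the observed series. Once a factor is present, the idiosyncratic network has no consistent estimator for any $N\ge T$ (Theorem 4).

Earlier guarantees do not cover hubs. The bounds of KM and of Krampe and Paparoditis (2021) use column sparsity. Those of Barigozzi et al. (2024) for the idiosyncratic long-run network involve absolute column sums. Nonparametric methods (Fiecas et al., 2019; Krampe and Paparoditis, 2025; Wang et al., 2026) rely on sparse or $\ell_1$-bounded rows of the inverse spectral density, and a hub's row has $\ell_1$-norm of order $\sqrt N$. Dijk and Cho (2025) extend the estimation of the rows to heavy tails.

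The closest ideas come from independent data. In a dense regression, the residual variance can be estimated at rate $\sqrt N/T$ if the design covariance is known (Dicker, 2014). If it is unknown and unstructured, consistency needs an almost linear sample size (Verzelen and Gassiat, 2018; see also Kong and Valiant, 2018). Our problem lies between these cases. The upper bound uses the balancing weights of Javanmard and Montanari (2014). The lower bound starts from the confounding behind the $s\log N/T$ barrier for a single coefficient (Ren et al., 2015; Cai and Guo, 2017). The new step is to hide such a bias in order $N$ equations at once, although all of them share one design.

Section 2 gives the model, Section 3 the estimator, and Section 4 the lower bounds. Section 5 concludes. Theorems are proved in the Appendix and lemmas in the Supplementary Material.

*Notation.* For a matrix, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the induced norms, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. The superscripts $*$ and $+$ denote the conjugate transpose and the pseudoinverse, and $e_j$ is a unit vector. TV and KL stand for total variation and Kullback–Leibler divergence. The constants $c,C>0$ and $\varrho\in(0,1)$ may change between lines. They depend only on the fixed quantities $p,r,q,\rho,M$ below and on tuning constants.

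## 2. The Model

We observe $x_1,\dots,x_T\in\mathbb R^N$ from
$$
x_t=\Lambda f_t+\xi_t,\qquad \xi_t=\sum_{j=1}^pA^{(j)}\xi_{t-j}+v_t . \tag{1}
$$
The lag length $p\ge1$ and the number of factors $r\ge0$ are fixed and known. Throughout, $N\ge T$.

**Assumption 1** (*Row sparsity and stability*). For some $q\in[0,1)$ and $k\ge1$, with $0^0=0$,
$$\max_i\sum_{l=1}^p\sum_{j=1}^N|A^{(l)}_{ij}|^q\le k .$$
The companion matrix satisfies $\|\mathfrak A^j\|_2\le M\rho^j$ for all $j\ge 0$, where $\rho\in(0,1)$.

**Assumption 2** (*Innovations*). The $v_t$ are i.i.d. $\mathcal N(0,\Sigma_v)$ with $\|\Sigma_v\|_2\le M$. The matrix $\Omega=\Sigma_v^{-1}$ has $\|\Omega\|_1\le M$ and at most $M\sqrt k$ nonzero entries per row.

**Assumption 3** (*Factors and loadings*). We have $f_t=\sum_{j\ge0}D^{(j)}u_{t-j}$ with $\|D^{(j)}\|_2\le M\rho^j$. The $u_t$ are i.i.d. $\mathcal N(0,I_r)$ and independent of $\{v_t\}$. The spectral density of $\{f_t\}$ and the matrix $\Lambda^\top\Lambda/N$ have all eigenvalues at least $1/M$, and $\|\Lambda\|_{\max}\le M$.

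Let $\mathcal P$ be the class of these models. The sparsity $k$ may grow. Nothing is assumed about the sparsity of columns, or about $\|\operatorname{Var}(\xi_t)\|_\infty$, which enters the rates of KM. On the other hand, KM need only finitely many moments and allow a less sparse $\Omega$. We write
$$
s=kT^{q/2},\qquad \lambda=\sqrt{\log N/T},\qquad \psi=s\sqrt N/T .
$$
The effective sparsity $s$ equals $k$ when $q=0$.

Let $K(\omega)$ be the inverse of the spectral density $\sum_h\operatorname{Cov}(x_{t+h},x_t)e^{-\mathrm ih\omega}$. The partial coherences and the loss are
$$
R_{uv}(\omega)=\frac{|K_{uv}(\omega)|}{\sqrt{K_{uu}(\omega)K_{vv}(\omega)}},\qquad
\mathcal L(\hat R)=\sup_\omega\max_{u\ne v}|\hat R_{uv}(\omega)-R_{uv}(\omega)| .
$$
The network at level $\delta$ joins $u$ and $v$ if $\sup_\omega R_{uv}(\omega)\ge\delta$. An estimator therefore classifies correctly every pair whose maximal partial coherence is more than $\mathcal L(\hat R)$ away from $\delta$. We write $R^\xi_{uv}$ for the partial coherences of $\{\xi_t\}$.

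**Example 1** (*A hub defeats the plug-in estimator*). Let $r=0$, $\Sigma_v=I$, $\beta\neq0$, and
$$\xi_{1,t}=v_{1,t},\qquad \xi_{2,t}=\xi_{1,t-1}+v_{2,t},\qquad \xi_{i,t}=\frac{\beta\,\xi_{1,t-1}}{\sqrt{N-2}}+v_{i,t}\quad(i\ge3).$$
Here $k=1$, $q=0$ and $R_{12}\equiv(2+\beta^2)^{-1/2}$. Suppose $\lambda\to0$. By Lemma A.1 the lasso errors are $O_P(\lambda)$ and $\Omega$ is estimated consistently. Thresholding at a large multiple of $\lambda$ removes every coefficient except that of series 2. The plug-in estimate of $R_{12}$ therefore tends to $2^{-1/2}$, whatever the value of $\beta$.

## 3. Estimation

The observed process has a representation $x_t=\sum_{j\ge1}\Phi_jx_{t-j}+\varepsilon_t$. Hence
$$
K_{uv}(\omega)=b_u(\omega)^*\Sigma_\varepsilon^{-1}b_v(\omega),\qquad b_u(\omega)=e_u-\sum_{j\ge1}e^{-\mathrm ij\omega}\Phi_je_u . \tag{2}
$$
We do not try to estimate the columns $\Phi_je_u$ consistently. We construct two independent estimates of each, with small bias, and multiply them.

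This needs pilot estimates of $\Phi_j$ and $\Sigma_\varepsilon^{-1}$. Fix a window length $L>p$. Let $\mathbb A$ be the $L\times L$ block matrix with $I_N$ on the diagonal and $-A^{(j)}$ on the $j$th superdiagonal. Put
$$
\mathbf A=(A^{(1)},\dots,A^{(p)},0,\dots,0)\in\mathbb R^{N\times NL},\qquad \mathbb O=I_L\otimes\Omega,\qquad \mathbb L=I_L\otimes\Lambda/\sqrt N,
$$
$$
\mathbb G=\mathbb A\mathbb L,\qquad \mathbf G=\mathbf A\mathbb L,\qquad \mathbb H=\mathbb G^\top\mathbb O\mathbb G .
$$
With $\Pi$ the projector onto the orthogonal complement of the columns of $\Lambda$, define
$$
\Phi^\circ=\mathbf A-\mathbf G\mathbb H^{-1}\mathbb G^\top\mathbb O\mathbb A,\qquad
\Theta^\circ=\big[\Pi(\Omega^{-1}+\mathbf G\mathbb H^{-1}\mathbf G^\top)\Pi\big]^+ . \tag{3}
$$
The filter $\Phi^\circ$ removes the past factors by generalized least squares and then applies the VAR. Neither matrix depends on the rotation of $\Lambda$ or on the factor dynamics. For $r=0$ they are $\mathbf A$ and $\Omega$.

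The procedure has four steps. Its tuning constants $C_1,\dots,C_4$ are chosen sufficiently large, in this order.

1. **Pilot.** Apply the procedure of KM to the first $\lfloor T/2\rfloor$ observations: principal components, a row-wise lasso with penalty $C_1\lambda$, and the CLIME estimator of Cai et al. (2011) with tolerance $C_2\sqrt s\lambda$ on the VAR residuals. Insert the results in (3) to obtain $\hat\Phi$ and $\hat\Theta$, with $L=\lceil C_3\log N\rceil$.

2. **Windows.** From the remaining data take $2n$ windows of length $L+1$, each preceded by a gap of length $L$, where $n=\lfloor T/(8L+4)\rfloor$. Split them into two groups of $n$. Within a group, let the rows of $Y\in\mathbb R^{n\times N}$ be the last observations of the windows. Let the rows of $Z\in\mathbb R^{n\times NL}$ be their $L$ lags.

3. **Columns.** Let $e_{u,j}\in\mathbb R^{NL}$ select lag $j$ of series $u$, and put $\tau=C_4\sqrt{\log N/n}$. In each group compute
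$$
w_{u,j}=\arg\min\{\|w\|_2:\|Z^\top w-e_{u,j}\|_\infty\le\tau\},\qquad
\hat\phi_{u,j}=\hat\Phi e_{u,j}+(Y-Z\hat\Phi^\top)^\top w_{u,j},
$$
and $\hat b_u(\omega)=e_u-\sum_{j=1}^Le^{-\mathrm ij\omega}\hat\phi_{u,j}$.

4. **Products.** With superscripts marking the groups, set
$$
\hat K_{uv}=(\hat b_u^{[1]})^*\,\hat\Theta\,\hat b_v^{[2]},\qquad
\hat R_{uv}=\min\big\{1,|\hat K_{uv}|/|\hat K_{uu}\hat K_{vv}|^{1/2}\big\}.
$$

If a step is undefined, set $\hat R=0$. Only linear algebra and convex programs are involved.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-C/N$,*
$$
\mathcal L(\hat R)\le C\,\frac{s\sqrt N}{T}\log^4N .
$$

The rate arises as follows. Each row of the pilot has $\ell_1$-error of order $s\lambda$. Step 3 leaves a bias of order $s\lambda\tau$ in each entry, and a column has $N$ entries. The proof never uses a bound on $\|\hat{\mathbf A}-\mathbf A\|_2$, which is where column sparsity enters earlier arguments.

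With one lag and no factors, estimated innovations can serve as instruments, as in Dettaa and Wang (2024). In each group, replace $\hat b_u(\omega)$ by $e_u-e^{-\mathrm i\omega}\tilde a_u$, where
$$
\tilde a_u=\frac1n\sum_t x_t\,\iota_{u,t},\qquad \iota_{u,t}=e_u^\top\hat\Omega(x_{t-1}-\hat A^{(1)}x_{t-2}),
$$
and $t$ runs over the window ends. Call the resulting estimator $\tilde R$.

**Theorem 2.** *Under Assumptions 1 and 2 with $p=1$ and $r=0$, with probability at least $1-C/N$,*
$$
\mathcal L(\tilde R)\le C\Big(s\lambda+\frac{\sqrt N}{T}\log^2N\Big).
$$

Here sparsity and dimension contribute separate terms. One might expect the same in general, but the next section rules this out.

**Remark 1** (*The gaps*). In a VAR, balancing weights computed from the whole sample depend on the regression errors; see Deshpande et al. (2023). The gaps in Step 2 remove this dependence at a logarithmic cost. We have not tried to optimize the power of the logarithm.

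## 4. Lower Bounds

In this section $M\ge\max\{3r,(2/\rho)^{p+1}\}$ and $T$ exceeds a constant. Infima are over all estimators.

**Theorem 3.** *(i) For all $p\ge1$, $r\ge0$ and $k\ge1$,*
$$
\inf_{\hat R}\sup_{P\in\mathcal P}P\big(\mathcal L(\hat R)\ge c\min\{1,\sqrt N/T\}\big)\ge\tfrac13 .
$$
*(ii) If $p\ge2$, $k\ge2$, $s^4\log T\le T$ and $N\ge s^2T$, then*
$$
\inf_{\hat R}\sup_{P\in\mathcal P}P\big(\mathcal L(\hat R)\ge c\min\{1,s\sqrt N/T\}\big)\ge\tfrac13 .
$$
*Both bounds hold for one given pair at one given frequency, even when $\Sigma_v=I$ and $\Lambda$ are known.*

To read the result, let $p,k\ge2$, $N\asymp T^a$ with $a\ge1$, and $s\asymp T^b$ with $0\le b<1/4$. By Theorems 1 and 3,
$$
\text{uniformly consistent estimation is possible}\iff a<2-2b .
$$
For fixed $k$ and $q<1/2$ the boundary is thus $N=T^{2-q}$. For a VAR(1) without factors, Theorems 2 and 3(i) put it at $N=T^2$ for every $q<1$.

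The models behind (ii) have two layers. The hub acts on about $T$ series at unknown positions, with coefficients of order $T^{-1/2}$. Many further series each depend on about $s$ of these, again with coefficients of order $T^{-1/2}$. Each such series receives an indirect lag-two effect of order $s/T$ from the hub. We offset it by a direct lag-two coefficient. The data do not reveal whether the offset is added or subtracted, yet this choice moves $K_{11}$ by an amount of order $\min\{1,\psi\}$.

The last result concerns the other natural target.

**Theorem 4.** *Let $r\ge1$. For all $p,k\ge1$, all $N\ge T$ and every $\omega$,*
$$
\inf_{\hat R}\sup_{P\in\mathcal P}P\big(|\hat R_{12}(\omega)-R^\xi_{12}(\omega)|\ge c\big)\ge\tfrac13 .
$$

The reason is that a hub whose column is proportional to the loadings cannot be told apart from a small movement of the factor.

**Remark 2** (*The Woodbury formula*). KM write $K$ as the inverse spectral density of $\xi_t$ minus a correction of rank $r$, and estimate the two terms separately. By Theorem 4 the first term is not estimable, even entrywise, when columns are unrestricted. The proof of Theorem 1 shows that the difference is. This is why Step 3 corrects the autoregression of $x_t$ and not that of $\xi_t$.

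## 5. Conclusion

Column sparsity is not needed for the partial coherence network of a factor model with sparse VAR idiosyncratic components. Without it, and with at least two lags, the required sample size is $s\sqrt N$ up to logarithms, in the range of Theorem 3(ii). Some questions remain open. We do not know the exact logarithmic factor. For growing $s$, our bounds need not match outside that range, which includes the case of one lag with factors. The upper bounds also use Gaussianity.

## Appendix A. Proofs and Additional Lemmas

Under Assumptions 1–3, the spectral densities of $\xi_t$ and $f_t$ have eigenvalues in $[c,C]$. So do the covariance matrices of any stretch of either process. We use two standard consequences of the Hanson–Wright inequality; for the first, see Basu and Michailidis (2015). Each holds with probability at least $1-N^{-10}$.

- **(G1)** Take two centered, jointly stationary Gaussian scalar series with bounded spectral densities. A sample cross-moment with $T'\ge\log N$ terms is within $C\sqrt{\log N/T'}$ of its mean.
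- **(G2)** For independent standard Gaussian vectors $g,g'$ and a fixed matrix $S$, we have $|g^\top Sg'|\le C\|S\|_F\log N$.

### A.1. Upper bounds

**Lemma A.1.** *Let $s\lambda\le c$. With probability at least $1-C/N$, we have $\|\hat\Omega\|_1\le M$ and, for some invertible $H$,*
$$
\max\big\{\|\hat{\mathbf A}-\mathbf A\|_\infty,\ \|\hat\Omega-\Omega\|_2,\ \|\hat\Lambda H^{-1}-\Lambda\|_{\max}\big\}\le\epsilon:=Cs\lambda .
$$

**Lemma A.2.** *We have $x_t=\sum_{j\ge1}\Phi_jx_{t-j}+\varepsilon_t$, where $\varepsilon_t$ is Gaussian and independent of the past, and $\|\Phi_j\|_2\le C\varrho^j$. Its covariance is $\Sigma_\varepsilon=S+\Lambda\Sigma_*\Lambda^\top$, where $S$ and $\Sigma_*$ have eigenvalues in $[c,C]$. With $\Phi=(\Phi_1,\dots,\Phi_L)$, we have $\|\Phi^\circ\|_2\le C$ and*
$$
\|\Pi(\Phi-\Phi^\circ)\|_2+\|\Sigma_\varepsilon^{-1}-\Theta^\circ\|_2\le C(N^{-1}+\varrho^L).
$$

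**Lemma A.3.** *On the event of Lemma A.1, $\hat\Theta$ is positive semidefinite and, for all $\delta\in\mathbb R^{NL}$,*
$$
\|\hat\Theta-\Sigma_\varepsilon^{-1}\|_2\le C\epsilon,\qquad
\|\hat\Theta^{1/2}\Lambda\|_2\le C\sqrt N\epsilon,\qquad
\|\hat\Theta^{1/2}(\hat\Phi-\Phi)\delta\|_2\le C\epsilon\sqrt{NL}\,\|\delta\|_\infty .
$$

**Proof of Theorem 1.** Since $\mathcal L\le1$, we may assume $\psi\log^4N\le c$. Then $s\lambda$ is small and $n\ge\log N$.

*Independent windows.* The pilot sample and the windows form a Gaussian vector with some covariance $\Sigma$. Let $\Sigma_0\succeq cI$ be the covariance obtained by making these $2n+1$ pieces independent. Since $\|\operatorname{Cov}(x_{t+h},x_t)\|_2\le CN\rho^{|h|}$, we have $\|\Sigma-\Sigma_0\|_F\le CN^{5/2}\rho^L$. By the Gaussian KL formula and Pinsker's inequality, the two laws are within $1/N$ in total variation.

We may therefore take the pieces from independent copies of the process. In each group, $Y=Z\Phi^\top+E_0+E$. The rows of $E$ are i.i.d. $\mathcal N(0,\Sigma_\varepsilon)$, independent of the pilot and of the pasts of all window ends. The matrix $E_0$ collects the lags beyond $L$. Since $\mathbb E\|E_0\|_F^2\le CnN\varrho^{2L}$, we have $\|E_0\|_F\le1/N$ with probability at least $1-1/N$.

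*Weights.* Let $\Gamma$ be the covariance of a row of $Z$. Both $\Gamma$ and $\Gamma^{-1}$ have bounded diagonals. By (G1), all vectors $Z\Gamma^{-1}e_{u,j}/n$ are feasible in Step 3 and have squared norm at most $C/n$, with probability at least $1-C/N$. Hence $\|w_{u,j}\|_2^2\le C/n$.

*Bias.* Condition on the pilot and the pasts, on the events above. In each group,
$$
\hat\phi_{u,j}=\Phi_je_u+\beta_{u,j}+E^\top w_{u,j},\qquad
\beta_{u,j}=(\Phi-\hat\Phi)(Z^\top w_{u,j}-e_{u,j})+E_0^\top w_{u,j}.
$$
Put $\kappa=\epsilon\tau\sqrt NL^{3/2}$, so that $\epsilon\le C\kappa$ and $\kappa\le C\psi\log^3N$. Lemma A.3 gives $\sum_j\|\hat\Theta^{1/2}\beta_{u,j}\|_2\le C\kappa$. Also $\sum_j\|\Phi_je_u\|_2\le C$. By (2), the terms of $\hat K_{uv}(\omega)$ that do not contain $E$ sum to $K_{uv}(\omega)+O(\kappa)$, uniformly in $u$, $v$ and $\omega$.

*Noise.* The vector $\hat\Theta^{1/2}E^\top w_{u,j}$ is $\mathcal N(0,\|w_{u,j}\|_2^2\tilde\Sigma)$, where $\tilde\Sigma=\hat\Theta^{1/2}\Sigma_\varepsilon\hat\Theta^{1/2}$. The two groups are independent. Lemmas A.2 and A.3 and $N\epsilon^2\ge1$ give
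$$\|\tilde\Sigma\|_2\le CN\epsilon^2,\qquad\|\tilde\Sigma\|_F\le C(\sqrt N+N\epsilon^2).$$
We bound the term for each pair of series and lags separately, so the result is uniform in $\omega$. By the Gaussian tail bound, the terms that are linear in the noise sum to at most $CL\tau\sqrt N\epsilon\le C\kappa$. By (G2), the bilinear terms sum to at most
$$CL^2\tau^2(\sqrt N+N\epsilon^2)\le C\sqrt N\log^4N/T+C\kappa^2 .$$
Both bounds hold for all $u,v$ with probability at least $1-C/N$.

Thus $\sup_\omega\|\hat K-K\|_{\max}\le C\psi\log^4N$. Finally, $K_{uu}$ is at least the reciprocal of the spectral density of series $u$, so $K_{uu}\ge c$. The bound therefore carries over to $\hat R$. ∎

**Proof of Theorem 2.** We may assume that the claimed bound is small. Pass to independent windows as above and condition on the pilot. Here $\hat\Theta=\hat\Omega$. By Lemma A.1,
$$\iota_{u,t}-e_u^\top\Omega v_{t-1}=e_u^\top(\hat\Omega-\Omega)v_{t-1}-e_u^\top\hat\Omega(\hat A^{(1)}-A^{(1)})x_{t-2}$$
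has standard deviation at most $C\epsilon$. Moreover $\operatorname{Cov}(x_t,e_u^\top\Omega v_{t-1})=A^{(1)}e_u$ and $\|\operatorname{Var}(x_t)\|_2\le C$. So $a_u=\operatorname{Cov}(x_t,\iota_{u,t})$ satisfies $\|a_u-A^{(1)}e_u\|_2\le C\epsilon$.

For a pair $(u,v)$, condition further on $\iota_u$ in the first group and on $\iota_v$ in the second. Then $\tilde a_u$ is Gaussian. Its mean is $a_u$ times the ratio of the sample second moment of $\iota_u$ to its variance. By (G1) this ratio is $1+O(\tau)$, and the conditional covariance has norm at most $C/n$. The same holds for $\tilde a_v$. The Gaussian tail bound and (G2) give a uniform error $C(\epsilon+\tau+\sqrt N\tau^2)$ for $K_{uv}$. Since $\tau\le C\sqrt N\tau^2\le C\sqrt N\log^2N/T$, the claim follows. ∎

### A.2. Lower bounds

All models below have $\Sigma_v=I$ and i.i.d. standard normal factors. The columns of $\Lambda$ indicate $r$ disjoint groups of $\lfloor N/(2r)\rfloor$ series in the second half of the panel. For a small constant $\mu\le1/6$, let
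$$\xi_{1,t}=v_{1,t},\qquad\xi_{2,t}=\mu\xi_{1,t-1}+v_{2,t}.$$
Coefficients that are not mentioned are zero. In each model $\mathfrak A^{p+2}=0$. If $\|\mathbf A\|_2\le1$, then $\|\mathfrak A\|_2\le2$ and the stability condition holds.

For Theorem 3, only series in the first half of the panel interact. Then, at all frequencies,
$$
R_{12}=\mu/\sqrt{K_{11}},\qquad K_{11}=1+\sum_j\|A^{(j)}e_1\|_2^2 . \tag{A.1}
$$

We use the usual reduction to testing. Suppose two priors give laws of the data within $0.2$ in total variation. Suppose also that each puts mass at least $0.95$ on a subset of $\mathcal P$, and that the values of the target on the two subsets are at least $2\delta$ apart. Then every estimator errs by at least $\delta$ with probability at least $0.35$ under some member of $\mathcal P$.

For part (ii), put
$$
\bar T=T+2,\qquad \ell=\lfloor(k-1)T^{q/2}\rfloor,\qquad m=\min\{\lfloor N/5\rfloor,\lfloor T^2/s^2\rfloor\},
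$$
$$
\alpha=\mu/\sqrt{\bar T},\qquad \pi=T/(12m),\qquad \gamma=\ell/T .
$$
The conditions of (ii) imply
$$
s/4\le\ell\le s,\qquad s^2T/6\le m\le T^2/s^2,\qquad \pi\le\tfrac12,\qquad m\gamma^2\le1,\qquad T\gamma^2\le s^{-2}. \tag{A.2}
$$
For $i,j\le m$, draw independently:

- $\theta_j=\pm1$ with probability $\pi/2$ each, and $0$ otherwise;
- $\sigma_i=\pm1$ with probability $1/4$ each, and $0$ otherwise;
- $\eta_{ij}\sim\text{Bernoulli}(\gamma)$.

Let $D_i=\sum_j\eta_{ij}|\theta_j|$ and $\chi_i=1\{D_i\le\ell\}$. Define
$$
a=\pm\alpha\theta,\qquad B_{ij}=\alpha\sigma_i\chi_i\eta_{ij}\theta_j,\qquad d_i=\mu\sigma_i\chi_i/\sqrt m .
$$
Two disjoint blocks $y_t,\tilde y_t$ of $m$ series each follow
$$
y_t=a\,\xi_{1,t-1}+v^y_t,\qquad \tilde y_t=By_{t-1}+(d-Ba)\,\xi_{1,t-2}+v_t^{\tilde y}. \tag{A.3}
$$
The sign in $a$ distinguishes the two priors.

**Lemma A.4.** *There are a number $Q_0$ and $\Delta_0=c\mu^3s\sqrt m/T$ with the following property. Under the prior with sign $\pm$, the model belongs to $\mathcal P$ and $\pm(Q_0-K_{11})\ge\Delta_0$, with probability at least $1-C/(\mu s)^2-o(1)$.*

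**Lemma A.5.** *The laws of the data under the two priors are within $C\mu+o(1)$ in total variation.*

In both lemmas, $c$ and $C$ do not depend on $\mu$, and the $o(1)$ terms vanish uniformly as $T\to\infty$.

**Proof of Theorem 3.** (i) This is the classical sign-mixture argument (Ingster and Suslina, 2003). Use only the block $y_t$, now with $m=\lfloor N/5\rfloor$. Compare $a=0$ with $a$ uniform on $\{\pm\alpha_0\}^m$, where $m\alpha_0^2=\mu^2\min\{1,\sqrt m/T\}$. All these models lie in $\mathcal P$, and $K_{11}$ differs by $m\alpha_0^2$.

Given series 1, with $z=(\xi_{1,0},\dots,\xi_{1,T-1})$, the $\chi^2$-divergence is $\cosh^m(\alpha_0^2\|z\|_2^2)-1$. On the event $\|z\|_2^2\le2T$, whose probability tends to one, this is at most $e^{2\mu^4}-1$. Choose $\mu$ small and apply (A.1) and the reduction.

(ii) Choose $\mu$ so that the bound of Lemma A.5 is below $0.2$. Then choose $s_0$ so that the probability in Lemma A.4 exceeds $0.95$ for $s\ge s_0$. For such $s$, the claim follows from (A.1), the reduction, and $s\sqrt m/T\ge c\min\{1,\psi\}$. For $s<s_0$ it follows from (i). ∎

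**Proof of Theorem 4.** Compare $A^{(1)}=\mu e_2e_1^\top$ with $A^{(1)}=\mu(e_2+\Lambda e_1/\|\Lambda e_1\|_2)e_1^\top$. Both models lie in $\mathcal P$. Their values of $R^\xi_{12}$ are $\mu/\sqrt{1+\mu^2}$ and $\mu/\sqrt{1+2\mu^2}$.

Given series 1, the other series are independent over time, with covariance the corresponding block of $I+\Lambda\Lambda^\top$. Their means differ along the eigenvector $\Lambda e_1$. Hence
$$\mathrm{KL}\le\frac{T\mu^2}{2(1+\|\Lambda e_1\|_2^2)}\le\frac{r\mu^2T}{N}\le r\mu^2 .$$
For small $\mu$, Pinsker's inequality and the reduction finish the proof. ∎

## Supplementary Material

**Proof of Lemma A.1.** Write the pilot sample, of length $T_0$, as $X=F\Lambda^\top+\Xi$. Let $|\cdot|$ be the root mean square of a vector. We work on the event where (G1) holds for all coordinates of $(f_t,\xi_t,v_t)$ at lags up to $p$, and where $\|\Xi\|_2\le C\sqrt N$. The last bound follows from a net argument, because $y^\top\Xi y'$ is Gaussian with bounded variance for unit vectors $y,y'$, and $T\le N$.

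*Principal components.* The $r$th singular value of $F\Lambda^\top$ is at least $c\sqrt{NT}$. Let $P$ and $\hat P$ be the projectors onto the columns of $F$ and $\hat F$, where $\hat F^\top\hat F=T_0I$. Wedin's inequality gives $\|\hat P-P\|_2\le C/\sqrt T$. Also $|P\Xi e_i|\le C\lambda$. Since $\hat\Xi-\Xi=(P-\hat P)X-P\Xi$,
$$
\max_i|(\hat\Xi-\Xi)e_i|\le C\lambda . \tag{S.1}
$$
Further, $\hat\Lambda=X^\top\hat F/T_0=\Lambda H+\Xi^\top\hat F/T_0$ with $H=F^\top\hat F/T_0$. The matrix $HH^\top=F^\top\hat PF/T_0$ has eigenvalues in $[c,C]$. The entries of the last term are at most $\max_i|\hat P\Xi e_i|\le C\lambda$. This proves the claim for the loadings.

*Lasso.* Let $\beta$ be a row of $(A^{(1)},\dots,A^{(p)})$, and let $J$ index its entries larger than $T^{-1/2}$ in modulus. Then $\#J\le s$ and $\|\beta_{J^c}\|_1\le s\lambda$. As $\|\beta\|_2\le M$, we get $\|\beta\|_1\le C\sqrt s$.

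Let $\hat Z$ be the matrix of lagged residuals. By (S.1), the response is $\hat Z\beta+v+o$, where $v$ holds the true innovations and $|o|\le C\sqrt s\lambda$. By (S.1) and (G1), $\|\hat Z^\top v\|_\infty\le CT\lambda$, and the Gram matrix of $\hat Z$ is entrywise within $C\lambda$ of the covariance of $p$ lags of $\xi_t$. Hence
$$|\hat Z\delta|^2\ge c\|\delta\|_2^2-C\lambda\|\delta\|_1^2\quad\text{for all }\delta. \tag{S.2}$$
For $\delta=\hat\beta-\beta$, optimality of the lasso gives
$$
\tfrac12|\hat Z\delta|^2+\tfrac12C_1\lambda\|\delta\|_1\le2|o|^2+2C_1\lambda(\|\delta_J\|_1+\|\beta_{J^c}\|_1)\le Cs\lambda^2+C\lambda\sqrt s\|\delta\|_2 .
$$
In particular $\|\delta\|_1\le Cs\lambda+C\sqrt s\|\delta\|_2$. Insert this in (S.2) and use $s\lambda\le c$. We obtain $\|\delta\|_2+|\hat Z\delta|\le C\sqrt s\lambda$ and $\|\delta\|_1\le Cs\lambda$.

*CLIME.* Each residual series is within $C\sqrt s\lambda$ of the true innovations in $|\cdot|$. Hence $\|\hat\Sigma_v-\Sigma_v\|_{\max}\le C\sqrt s\lambda$. Theorem 6 of Cai et al. (2011) is deterministic. It states that if the tolerance $\lambda'$ is at least $\|\Omega\|_1\|\hat\Sigma_v-\Sigma_v\|_{\max}$, and $\Omega$ has at most $k_v$ nonzero entries per row, then $\|\hat\Omega-\Omega\|_2\le C\|\Omega\|_1k_v\lambda'$. Here this is at most $Cs\lambda$. Feasibility of $\Omega$ gives $\|\hat\Omega\|_1\le\|\Omega\|_1$. ∎

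**Proof of Lemma A.2.** Call a block matrix *localized* if its $(i,j)$ block has norm at most $C\varrho^{|i-j|}$. Products of localized matrices are localized. So is the inverse of a localized $\mathbb M\succeq cI$ (cf. Jaffard, 1990). To see this, conjugate $\mathbb M$ by the diagonal weights $e^{\nu\min\{|i-j_0|,J\}}$. This changes it by at most $C\sum_h\varrho^{|h|}(e^{\nu|h|}-1)\le c/2$ in norm, for a small constant $\nu$. The conjugated inverse thus has norm at most $2/c$. Letting $J\to\infty$ gives the decay in block column $j_0$.

Define the matrices of Section 3 for $L=\infty$ as well. For every $L\le\infty$, stability gives $\|\mathbb A\|_2,\|\mathbb A^{-1}\|_2\le C$. Hence $cI\preceq\mathbb H\preceq CI$ and $\|\Phi^\circ\|_2\le C$.

Take $L=\infty$, and let $x_-,f_-,v_-$ stack the values at times $t-1,t-2,\dots$. The covariance $\Gamma_f$ of $f_-$ and its inverse are localized. So $f_t=\mathbf Cf_-+u_t^*$, where $\mathbf C$ has geometrically decaying blocks and $u_t^*$ is independent of $f_-$. The covariance $\Sigma_*$ of $u^*_t$ has eigenvalues in $[c,C]$.

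We have $\mathbb Ax_-=\sqrt N\,\mathbb Gf_-+v_-$. With $\mathbb H_1=\mathbb H+\Gamma_f^{-1}/N$, put
$$
\zeta=\sqrt Nf_--\mathbb H_1^{-1}\mathbb G^\top\mathbb O\mathbb Ax_-=\mathbb H_1^{-1}\big(\Gamma_f^{-1}f_-/\sqrt N-\mathbb G^\top\mathbb Ov_-\big).
$$
All series converge by localization. The second expression shows that $\zeta$ has covariance $\mathbb H_1^{-1}$ and is uncorrelated with $\mathbb Ax_-$. It is therefore independent of $x_-$. With $\mathbf G_1=\mathbf G-\Lambda\mathbf C/\sqrt N$, model (1) becomes
$$
x_t=\big(\mathbf A-\mathbf G_1\mathbb H_1^{-1}\mathbb G^\top\mathbb O\mathbb A\big)x_-+\varepsilon_t,\qquad \varepsilon_t=v_t+\Lambda u^*_t-\mathbf G_1\zeta .
$$
This gives the representation and the decay of $\Phi_j$, with $S=\Sigma_v+\mathbf G_1\mathbb H_1^{-1}\mathbf G_1^\top$.

For the comparison with (3), note that $\Pi\mathbf G_1=\Pi\mathbf G$ and $\|\mathbb H_1^{-1}-\mathbb H^{-1}\|_2\le C/N$. As $\mathbb A$ is upper triangular, the finite versions of $\mathbb H$ and $\mathbb G^\top\mathbb O\mathbb A$ are the leading sections of the infinite ones. The blocks of $\mathbb H^{-1}\mathbf G^\top$ decay geometrically. Its first $L$ blocks thus solve the finite system up to $C\varrho^L$, and so lie within $C\varrho^L$ of the finite solution. This proves the bound for $\Pi(\Phi-\Phi^\circ)$. It also shows that $(\Pi S\Pi)^+$ is within $C(N^{-1}+\varrho^L)$ of $\Theta^\circ$.

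Finally, partition $\Sigma_\varepsilon$ along the ranges of $\Pi$ and $I-\Pi$. The first diagonal block is $\Pi S\Pi$, the off-diagonal block is bounded, and the Schur complement of the first block is at least $cN$. Block inversion gives $\|\Sigma_\varepsilon^{-1}-(\Pi S\Pi)^+\|_2\le C/N$. ∎

**Proof of Lemma A.3.** Since (3) is unchanged when $\Lambda$ is multiplied by an invertible matrix, we may take $H=I$. The row bound of Lemma A.1 gives
$$
\|(\hat{\mathbf A}-\mathbf A)\delta\|_2\le\epsilon\sqrt N\|\delta\|_\infty,\qquad
\|(\hat{\mathbb A}-\mathbb A)\delta\|_2\le\epsilon\sqrt{NL}\|\delta\|_\infty . \tag{S.3}
$$
Write $\hat A^{(j)}\hat\Lambda-A^{(j)}\Lambda=(\hat A^{(j)}-A^{(j)})\hat\Lambda+A^{(j)}(\hat\Lambda-\Lambda)$. Since $\|\hat\Lambda\|_{\max}\le C$, both terms have norm at most $C\sqrt N\epsilon$. So the estimates of $\mathbb G,\mathbf G,\mathbb O,\Pi$ all have operator-norm error at most $C\epsilon$. The same then holds for $\mathbb H^{-1}$ and for $\mathbf F=\mathbf G\mathbb H^{-1}\mathbb G^\top\mathbb O$.

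For positive definite $S'$ we have $(\Pi S'\Pi)^+=(\Pi S'\Pi+I-\Pi)^{-1}-(I-\Pi)$. Hence $\|\hat\Theta-\Theta^\circ\|_2\le C\epsilon$, and Lemma A.2 gives the first claim. The second follows from $\hat\Theta\hat\Lambda=0$.

For the third, decompose
$$
(\hat\Phi-\Phi^\circ)\delta=(\hat{\mathbf A}-\mathbf A)\delta-\hat{\mathbf F}(\hat{\mathbb A}-\mathbb A)\delta-(\hat{\mathbf F}-\mathbf F)\mathbb A\delta .
$$
By (S.3), each term has norm at most $C\epsilon\sqrt{NL}\|\delta\|_\infty$. Moreover $\hat\Theta^{1/2}=\hat\Theta^{1/2}\hat\Pi$, and $\|\hat\Pi(\Phi^\circ-\Phi)\|_2\le C\epsilon$ by Lemma A.2. ∎

**Proof of Lemma A.4.** With probability $1-o(1)$, we have $T/24\le\|\theta\|_1\le T/6$ and $\max_j\sum_i\eta_{ij}\le2T/s$. Then $\|a\|_2\le\mu$, $\|d\|_2\le\mu$ and $\|B\|_2^2\le\|B\|_1\|B\|_\infty\le2\mu^2$. So $\|\mathbf A\|_2\le6\mu\le1$. Each row has at most $\ell$ entries of modulus $\alpha\le T^{-1/2}$ and one further entry of modulus at most one. The model therefore lies in $\mathcal P$.

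Since $(Ba)_i=\pm\alpha^2\sigma_i\chi_iD_i$, formula (A.1) gives $K_{11}=Q\mp\Delta$, where
$$
Q=1+\mu^2+\alpha^2\|\theta\|_1+\sum_i\sigma_i^2\chi_i\Big(\frac{\mu^2}m+\alpha^4D_i^2\Big),\qquad
\Delta=\frac{2\mu\alpha^2}{\sqrt m}\sum_i\sigma_i^2\chi_iD_i .
$$
Given $\theta$, the summands of $\Delta$ are i.i.d. in $[0,\ell]$. For $\theta$ as above, Markov's inequality gives
$$\mathbb E[\chi_iD_i\mid\theta]=\gamma\|\theta\|_1\,P\big(\mathrm{Bin}(\|\theta\|_1-1,\gamma)\le\ell-1\big)\ge\tfrac56\cdot\tfrac{\ell}{24}.$$
So $\Delta\ge2\Delta_0$ with probability $1-o(1)$, for a suitable $c$.

Given $\theta$, the summands of $Q$ are i.i.d. in $[0,2\mu^2/m]$ by (A.2). The conditional mean of $Q$ is a function of $\|\theta\|_1$ with Lipschitz constant $\alpha^2+2\mu^2\gamma$. Hence $\operatorname{Var}Q\le C\mu^4s^2/T$. With $Q_0=\mathbb EQ$, Chebyshev's inequality gives
$$P(|Q-Q_0|>\Delta_0)\le CT/(\mu^2m)\le C/(\mu s)^2 .\qquad∎$$

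**Proof of Lemma A.5.** Given the parameters, the triples $(\xi_{1,t-2},y_{t-1},\tilde y_t)$, $t=1,\dots,\bar T$, are i.i.d. The sample can be generated from them without knowing the prior, so it suffices to compare their laws. Stack them over time. By (A.3) we observe $z\in\mathbb R^{\bar T}$ and
$$
Y_j=\pm\alpha\theta_jz+V_j,\qquad
\tilde Y_i=\sigma_i\chi_i\Big(\frac{\mu z}{\sqrt m}+\alpha\sum_j\eta_{ij}\theta_jV_j\Big)+\tilde V_i ,
$$
where $z,V_j,\tilde V_i$ are independent standard Gaussian vectors.

Let $\bar z=z/\|z\|_2$, $g_j=\bar z^\top V_j$, $V_j^\perp=V_j-g_j\bar z$ and $\nu=\alpha\|z\|_2$. The observations are equivalent to $\mathcal D=(z,V^\perp,\tilde Y)$ together with $\pm\nu\theta+g$. Call their law $P_\pm$. Let $P'_\pm$ be the law of $(\mathcal D,\pm\nu\theta+g')$, where $g'$ is an independent standard Gaussian vector. We show that $P_\pm$ is close to $P'_\pm$, and that $P'_+$ and $P'_-$ are close to a common law.

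*Step 1: the effect of one column.* Fix $j$ and condition on $z$, $V$ and $\theta_{-j}=(\theta_l)_{l\ne j}$. Let $\mathcal S$ be the support of $\theta_{-j}$. Let $\mathcal E_j$ be the event that

- $\#\mathcal S\le T$ and $\|(V_l)_{l\in\mathcal S}\|_2\le3\sqrt{\bar T}$;
- the vectors $z,V_1,\dots,V_m$ have squared norms in $[\bar T/2,2\bar T]$ and pairwise inner products at most $C\sqrt{T\log T}$ in modulus.

Then $P(\mathcal E_j^c)\le T^{-10}$. In this step we work on $\mathcal E_j$.

For i.i.d. Bernoulli$(\gamma)$ variables $\eta_l$, put
$$
U=\frac{\mu z}{\sqrt m}+\alpha\sum_{l\in\mathcal S}\eta_l\theta_lV_l,\qquad \chi=1\Big\{\sum_{l\in\mathcal S}\eta_l\le\ell-1\Big\}.
$$
Densities and the norm $\|\cdot\|$ refer to $L^2$ of the standard Gaussian law on $\mathbb R^{\bar T}$. Let $\phi_y$ be the density of $\mathcal N(y,I)$, so that $\langle\phi_y,\phi_{y'}\rangle=e^{y^\top y'}$. Define $\Psi(h)=\frac12\mathbb E[\chi(\phi_{U+h}+\phi_{-U-h})]$. With $(U',\chi',\eta')$ an independent copy,
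$$
\langle\Psi(h),\Psi(\tilde h)\rangle=\mathbb E\big[\chi\chi'\cosh\big((U+h)^\top(U'+\tilde h)\big)\big]. \tag{S.4}
$$

Given also $\theta_j$, the $\tilde Y_i$ are i.i.d. Let $\varphi_\circ$ be their density when $\theta_j=0$. When $\theta_j=\pm1$, it is
$$
\varphi_h=(1-\gamma)\varphi_\circ+\gamma\big(1-\tfrac12\mathbb E\chi+\tfrac12\Psi(h)\big),\qquad h=\pm\alpha V_j . \tag{S.5}
$$
All these densities are at least $1/2$, because $P(\sigma_i=0)=1/2$.

Let $J=\sum_{l\in\mathcal S}\eta_l\eta'_l$. Suppose that $\eta$ and $\eta'$ each have at most $\ell$ ones on $\mathcal S$. Then (A.2) and $s^2\sqrt{\log T/T}\le1$ give
$$
|U^\top U'|\le C+2J,\qquad|h^\top U|\le C\mu^2/s,\qquad|\bar z^\top U|\le C,\qquad\|h\|_2^2\le2\mu^2. \tag{S.6}
$$
The variable $J$ is binomial with mean at most $T\gamma^2\le s^{-2}$, so
$$
\mathbb Ee^{4J}\le C,\qquad \mathbb E[e^{4J}1\{J\ge1\}]\le Cs^{-2}. \tag{S.7}
$$
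By (S.4), $\|\Psi(h)\|\le C$. The same calculation gives $\|\varphi_\circ\|\le C$.

Next differentiate (S.4) in both arguments along $\bar z$. With $W=(U+h)^\top(U'+h)$,
$$
\|\partial_{\bar z}\Psi(h)\|^2=\mathbb E\big[\chi\chi'\big(\sinh W+\bar z^\top(U+h)\,\bar z^\top(U'+h)\cosh W\big)\big]\le C . \tag{S.8}
$$
This holds on the convex set of all $h$ that satisfy (S.6).

The key estimate says that the sign of $\theta_j$ is almost invisible:
$$
\|\Psi(h)-\Psi(-h)\|^2\le C\mu^2/s^2 . \tag{S.9}
$$
To prove it, put $W_0=U^\top U'$. By (S.4), the left side is the expectation of $\chi\chi'$ times
$$
2\cosh(W_0+\|h\|_2^2)\cosh\big(h^\top(U+U')\big)-2\cosh(W_0-\|h\|_2^2)\cosh\big(h^\top(U-U')\big).
$$
By (S.6), this expression equals $4\sinh(\|h\|_2^2)\sinh W_0+O(e^{|W_0|}\mu^4/s^2)$. So it suffices to show $\mathbb E[\chi\chi'\sinh W_0]\le C/s^2$. Use $\sinh x\le x+x^2e^{|x|}$ and distinguish $J=0$ from $J\ge1$. By (S.6) and (S.7),
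$$
\mathbb E[\chi\chi'\sinh W_0]\le\|\mathbb E\chi U\|_2^2+C\,\mathbb EW_0^2+C/s^2 .
$$
The quantity $\mathbb E\chi\eta_l$ is at most $\gamma$ and is the same for all $l\in\mathcal S$. So both $\|\mathbb E\chi U\|_2^2$ and $\|\mathbb EU\|_2^2$ are at most $C(T/m+T\gamma^2)\le C/s^2$. Also $\|\operatorname{Var}U\|_2\le9\gamma$. Therefore
$$\mathbb EW_0^2=\|\mathbb EUU^\top\|_F^2\le2\|\mathbb EU\|_2^4+CT\gamma^2\le C/s^2 ,$$
which proves (S.9).

*Step 2: from $P_\pm$ to $P_\pm'$.* By data processing, $\mathrm{KL}(P_\pm,P'_\pm)$ is at most the mutual information $I(g;\mathcal D,\theta)$. The $g_j$ are independent of each other and of $(z,V^\perp,\theta)$. By the chain rule and convexity,
$$
I(g;\mathcal D,\theta)\le\sum_jI(g_j;\tilde Y\mid z,V^\perp,\theta,g_{-j})\le\sum_j m\,\mathbb E\big[|\theta_j|\,\mathrm{KL}(\varphi_h,\varphi_{\tilde h})\big].
$$
Here $h=\alpha\theta_jV_j$, and $\tilde h$ is the same vector with $g_j$ replaced by $g'_j$.

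Suppose $\mathcal E_j$ holds for both versions of $V_j$. Then (S.5), (S.8) and $\varphi_{\tilde h}\ge1/2$ give
$$\mathrm{KL}(\varphi_h,\varphi_{\tilde h})\le2\|\varphi_h-\varphi_{\tilde h}\|^2\le C\gamma^2\alpha^2(g_j-g_j')^2.$$
Otherwise, convexity gives the bound $\|h-\tilde h\|_2^2/2$. By Cauchy–Schwarz, that case contributes at most $Cm^2T^{-5}=o(1)$ in total. Thus
$$
\mathrm{KL}(P_\pm,P'_\pm)\le C(m\pi\alpha^2)(m\gamma^2)+o(1)\le C\mu^2+o(1).
$$

*Step 3: from $P'_\pm$ to a common law.* Write $t_j=\pm\nu\theta_j+g'_j$. The law of $(\mathcal D,|t_1|,\dots,|t_m|)$ is the same for both signs. Let $P_*$ combine this law with independent fair signs for the $t_j$.

The divergence of a random sign from a fair one is at most its squared mean. Let $\mathcal G_j$ be generated by $z,V,\tilde Y,\theta_{-j},g'_{-j}$ and $|t_j|$. The chain rule and Jensen's inequality give
$$
\mathrm{KL}(P'_\pm,P_*)\le\sum_j\mathbb E\big(\mathbb E[\operatorname{sign}t_j\mid\mathcal G_j]\big)^2\le\sum_j\mathbb E\big(\mathbb E[\theta_j\mid\mathcal G_j]\big)^2 .
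$$
The last step uses $\mathbb E[\operatorname{sign}t_j\mid\mathcal G_j,\theta_j]=\pm\theta_j\tanh(\nu|t_j|)$.

Condition as in Step 1, on $\mathcal E_j$. With $h=\alpha V_j$, put $\delta_\pm=\varphi_{\pm h}/\varphi_\circ-1$. Let $\|\cdot\|_\circ$ be the $L^2$-norm under $\varphi_\circ$ or its powers. The $\delta_\pm$ are centered under $\varphi_\circ$. By (S.5) and (S.9),
$$
\|\delta_\pm\|_\circ^2\le C\gamma^2,\qquad\|\delta_+-\delta_-\|_\circ^2\le C\gamma^2\mu^2/s^2 .
$$
The likelihood ratio of $|t_j|$ for $\theta_j\ne0$ against $\theta_j=0$ has second moment $\cosh\nu^2\le C$. Apply Bayes' formula and keep only the term $\theta_j=0$, of weight at least $1/2$, in the denominator. The conditional mean of $(\mathbb E[\theta_j\mid\mathcal G_j])^2$ is then at most
$$
C\pi^2\big\|(1+\delta_+)^{\otimes m}-(1+\delta_-)^{\otimes m}\big\|_\circ^2
=C\pi^2\sum_{l=1}^m\binom ml\big\|\delta_+^{\otimes l}-\delta_-^{\otimes l}\big\|_\circ^2 .
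$$
By telescoping, the $l$th squared norm is at most $l^2(C\gamma^2)^{l-1}\|\delta_+-\delta_-\|_\circ^2$. Since $m\gamma^2\le1$, the display is at most $C\pi^2m\gamma^2\mu^2/s^2$. Sum over $j$ and use $m\pi\gamma=\ell/12\le s$:
$$
\mathrm{KL}(P'_\pm,P_*)\le C\mu^2(m\pi\gamma)^2/s^2+mT^{-10}\le C\mu^2+o(1).
$$
Pinsker's inequality and the triangle inequality now give $\mathrm{TV}(P_+,P_-)\le C\mu+o(1)$. ∎
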